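# One Corner, Three Guarantees: Short Proofs for Integer-Feasible Projection Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** **Problem definition:** Helm, Doerr, Gijsbrechts, and Minner (2026) turn a continuous target into a feasible integer action by projecting it and then rounding greedily. Their main theoretical result has three parts: the rounding error is bounded, every feasible action is reachable, and ambitious targets lead to the frontier of the feasible set. We give a simpler proof of all three. **Methodology/results:** Take the unit lattice cell that contains the projected point, and the corner of that cell nearest to the target. Greedy rounding returns this corner if it is feasible, and a frontier action otherwise. With this dichotomy, each guarantee follows in a few lines from the elementary projection inequality. We recover all the original constants, obtain an explicit reachability radius, and weaken the hypothesis for frontier selection. **Managerial implications:** The guarantees hold for every rounding order, so planners may impose their own item priorities. The original order can be computed without dual prices.

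## 1. Introduction

Learned policies produce real numbers, whereas production plans must be integral and respect shared resource limits. Helm et al. (2026) connect the two by a projection onto the relaxed feasible set, followed by one greedy pass of unit increments. They justify this construction with three guarantees, their Propositions 1–3, each established by a separate argument. The arguments for reachability and for frontier selection each trace the greedy pass and compute the effect of individual increments.

We examine the pass only once. Without constraints it would end at one particular lattice point, which we call the *preferred corner*, and it suffices to ask whether that point is feasible. For a target near a feasible action, the preferred corner is that action, which gives reachability. For an ambitious target, the corner lies beyond a supporting hyperplane, which gives frontier selection. The error bounds need only that the output is a feasible corner of the cell.

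Our contributions are:

- A self-contained proof of all three guarantees, including both accompanying statements on floor rounding, from one inequality and one short lemma.
- Somewhat stronger statements from the same argument: convex rather than polyhedral feasible sets, an explicit set of targets for each action, and a weaker frontier condition.
- Two complements that the main proof does not use: the dual prices cancel from the original priority scores, and the absolute objective bound is tight.

## 2. Literature

We draw on work about projection inside learned policies (Section 2.1) and about rounding continuous solutions (Section 2.2). Section 2.3 separates what we borrow from what we add.

### 2.1. Projection in Learned Policies

Amos and Kolter (2017) embed quadratic programs in neural networks. Helm et al. (2026) follow such a layer with an integer mapping and prove the guarantees studied here. They also specialize the sensitivity formulas of Amos and Kolter. Those formulas concern training and play no role in the three guarantees. The projection inequality is classical (Bauschke and Combettes 2017, Chapter 3), and we recall its proof.

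### 2.2. Rounding Continuous Solutions

Searching among the roundings of a relaxed solution is a standard heuristic (Berthold 2014). Under a single sum constraint, rounding up the largest fractional parts is Hamilton's apportionment method (Balinski and Young 1982), whose optimality properties are studied by Cont and Heidari (2015). Granot and Skorin-Kapov (1990) and Hochbaum and Shanthikumar (1990) bound the distance between continuous and integer optima through subdeterminants of the constraint matrix. We use none of these results.

### 2.3. Research Gap

The only earlier proofs of the three guarantees that we know are those of Helm et al. (2026). The guarantees are theirs, as is the counterexample for floor rounding. Several ingredients below also occur in their proofs: the objective test acts coordinatewise, rounding moves each coordinate by at most one, infeasibility passes to larger points, and the projection inequality controls the decision distance.

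We add the preferred corner and its dichotomy, which replace both of their analyses of the greedy pass. We also derive the error bounds without comparing the output with the floor point.

## 3. Preliminaries

### 3.1. Problem Setting

All guarantees concern one fixed state, so we omit state and time indices. Let $K\subseteq\mathbb R^n_{\ge0}$, with $n\ge1$, be the relaxed feasible set. The feasible actions and their *frontier* are

$$
\mathcal A:=K\cap\mathbb Z^n,\qquad
\mathcal F:=\{x\in\mathcal A:\ x+e_i\notin\mathcal A\text{ for some }i\},
$$

where $e_i$ is the $i$th unit vector.

**Assumptions.** The set $K$ is nonempty, closed, and convex. It is also *downward closed*: $0\le x'\le x$ and $x\in K$ imply $x'\in K$.

Helm et al. treat the *polyhedral case* $K=\{x\ge0: Ax\le b,\ Cx\le k\}$ under these assumptions. In that case an action $q\in\mathcal A$ is *slack* if $Aq<b$ and $Cq<k$ in every row, and *active* otherwise. The entries of $A$ and $C$ may have any sign.

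**Objective.** Fix weights $w_i>0$ with $\sum_iw_i=1$. Write $\langle g,h\rangle:=\sum_iw_ig_ih_i$ and $\|h\|:=\langle h,h\rangle^{1/2}$. With $w_{\min}:=\min_iw_i$, we have

$$
\sqrt{w_{\min}}\,\|h\|_\infty\le\|h\|\le\|h\|_\infty. \tag{1}
$$

For a target $z\in\mathbb R^n_{\ge0}$, the objective is $f(x):=\frac12\|x-z\|^2$.

### 3.2. Projection and Integer Mapping

Let $p=P(z)$ be the unique minimizer of $f$ on $K$, and put $R:=\|z-p\|$. The *projection inequality* says that every $x\in K$ satisfies

$$
\langle z-p,\,x-p\rangle\le0,
\qquad\text{equivalently}\qquad
R^2+\|x-p\|^2\le\|x-z\|^2. \tag{2}
$$

Indeed, the segment from $p$ to $x$ lies in $K$, so the derivative of $f$ at $p$ in the direction $x-p$ is nonnegative. This is the first form. Expanding $\|(x-p)-(z-p)\|^2$ gives the second.

The *integer mapping* starts at $\lfloor p\rfloor$, which is feasible by downward closedness, and visits each coordinate once. At coordinate $i$, it replaces the current point $x$ by $x+e_i$ exactly when

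$$
f(x+e_i)\le f(x)\quad\text{and}\quad x+e_i\in K.
$$

We denote the output by $y=\Phi^{\mathrm{IM}}(z)\in\mathcal A$. Helm et al. choose the visiting order by a priority score (see Section 5). We allow any order, which may depend on $z$. *Floor rounding* is the map $\Phi^{\mathrm F}(z):=\lfloor P(z)\rfloor$.

## 4. Rounding Toward the Preferred Corner

Section 4.1 states the dichotomy, and Section 4.2 states the guarantees. The proofs are in Appendix A.

### 4.1. The Corner Dichotomy

Call the points of $\lfloor p\rfloor+\{0,1\}^n$ *corners*. The *preferred corner* $u$ is the one nearest to $z$ in every coordinate, with ties resolved upward:

$$
u_i:=\begin{cases}\lfloor p_i\rfloor+1&\text{if } z_i\ge\lfloor p_i\rfloor+\frac12,\\[2pt] \lfloor p_i\rfloor&\text{otherwise.}\end{cases}
$$

**Lemma 1 (Corner dichotomy).** *If $u\in K$, then $y=u$. If $u\notin K$, then $y\in\mathcal F$.*

### 4.2. Theoretical Guarantees

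Each of the next three propositions contains the proposition with the same number in Helm et al. (2026). Our $p$, $y$, and $v$ are their $\mathbf x_t^*$, $\mathbf x_t$, and $\mathbf x_t^I$.

First, the output is close to an exact integer projection. The reason is that both lie at a distance between $R$ and $R+1$ from the target.

**Proposition 1 (Bounded error).** *Let $v$ be any minimizer of $f$ on $\mathcal A$, and let $\rho>0$.*

*(i) Objective gap.*

$$
R\le\rho\ \Rightarrow\ f(y)-f(v)\le\tfrac12+\rho,
\qquad
R>\rho\ \Rightarrow\ \frac{f(y)-f(v)}{f(v)}\le\frac1{\rho^2}+\frac2\rho.
$$

*(ii) Decision distance.*

$$
R\le\rho\ \Rightarrow\ \|y-v\|\le1+\sqrt{1+2\rho},
\qquad
R>\rho\ \Rightarrow\ \frac{\|y-v\|}{R}\le\frac1\rho+\sqrt{\frac1{\rho^2}+\frac2\rho}.
$$

Second, every action can be reached. Following Helm et al., call a map from targets to actions *complete* on $\mathcal Q\subseteq\mathcal A$ if it takes each value $q\in\mathcal Q$ on a set of targets of positive Lebesgue measure.

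**Proposition 2 (Completeness).** *Let $r:=\frac12\sqrt{w_{\min}}$.*

*(a) If $q\in\mathcal A$ and a target $z$ satisfies $\|z-q\|<r$, then $\Phi^{\mathrm{IM}}(z)=q$. In particular, $\Phi^{\mathrm{IM}}$ is complete on $\mathcal A$. In the polyhedral case, $\Phi^{\mathrm F}$ is complete on the slack actions.*

*(b) For $K=\{x\in\mathbb R^2_{\ge0}:x_1+x_2\le2\}$ and any positive weights, $\Phi^{\mathrm F}$ is not complete on the active actions.*

Third, ambitious targets lead to the frontier. Helm et al. assume $z_i-p_i>\frac12$ for all $i$. We also admit equality, as well as coordinates in which the projection meets the target exactly.

**Proposition 3 (Frontier selection).** *Suppose that $z\ne p$ and that every nonzero residual $z_i-p_i$ is at least $\frac12$. Then $\Phi^{\mathrm{IM}}(z)\in\mathcal F$.*

In summary, each guarantee comes from testing (2) at a suitable point. Table 1 lists these points and the steps of the original proofs that they replace.

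**Table 1.** Comparison with the proofs of Helm et al. (2026).

| Claim | Point tested in (2) | Steps replaced |
|---|---|---|
| Bounded error | The integer optimum $v$ | Descent from the floor point, and estimates in terms of the rounding remainder |
| Completeness | The desired action $q$ | Continuity of $P$, cases for zero coordinates, and a trace of accepted and rejected increments |
| Incompleteness of flooring | $(2,0)$ and $(0,2)$ | Description of the preimage by a normal cone |
| Frontier selection | The preferred corner $u$ | A contradiction argument, followed by a second trace of the pass |

## 5. Priority Scores and Tightness

We add two complements, proved in Appendix B. For the first, write the polyhedral case as $K=\{x:Mx\le c\}$, with the nonnegativity constraints included. Let $\lambda$ be an optimal dual vector of the projection problem. Helm et al. visit the coordinates in decreasing order of

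$$
\sigma_i:=f(\lfloor p\rfloor)-f(\lfloor p\rfloor+e_i)-[M^\top\lambda]_i.
$$

**Proposition 4 (The dual prices cancel).** *For every optimal $\lambda$, we have $\sigma_i=w_i\left(p_i-\lfloor p_i\rfloor-\frac12\right)$.*

With uniform weights, this is Hamilton's largest-remainder order. The formula also confirms that the original mapping is measurable when ties are broken by index. The map $P$ is continuous, and the output is determined by $\lfloor P(z)\rfloor$ and finitely many comparisons of Borel functions of $z$.

**Proposition 5 (Tightness).** *Let $\rho>0$ and $0<t<1+2\rho$. There is a sequence of instances, each with two variables, one resource constraint, and $R=\rho$, along which*

$$
f(y)-f(v)\to\tfrac12+\rho-\tfrac t2,\qquad \|y-v\|\to\sqrt{1+t},
$$

*whatever the visiting order.*

Letting $t\downarrow0$ shows that the bound $\frac12+\rho$ cannot be lowered. Letting $t\uparrow1+2\rho$ shows that the bound $1+\sqrt{1+2\rho}$ is within one of the best possible.

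## 6. Conclusion

The guarantees of Helm et al. (2026) follow from the projection inequality and from asking whether one lattice point is feasible. Neither the visiting order nor a description of the feasible set by linear constraints is needed for the integer mapping.

For practice, this means that item priorities can be changed without losing the guarantees. The order can still affect which action is returned when the preferred corner is infeasible. We do not address which order yields the lowest long-run cost.

## Appendix A. Proofs of the Guarantees

**Proof of Lemma 1.** An increment in coordinate $i$ changes only the $i$th term of $f$, so it passes the objective test exactly when $u_i=\lfloor p_i\rfloor+1$. If every such increment is accepted, then $u=y\in K$. Otherwise, one of them proposes a point $x+e_i\notin K$. Both $u$ and $y+e_i$ are coordinatewise at least this point, so downward closedness gives $u\notin K$ and $y\in\mathcal F$. ∎

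**Proof of Proposition 1.** Since $y$ is a corner, (1) gives $\|y-p\|\le1$. Applying in turn (2), the optimality of $v$, and the triangle inequality,

$$
R^2+\|v-p\|^2\ \le\ \|v-z\|^2\ \le\ \|y-z\|^2\ \le\ (R+1)^2.
$$

The middle terms are $2f(v)$ and $2f(y)$. Hence

$$
f(v)\ge\tfrac12R^2,\qquad
f(y)-f(v)\le\tfrac12+R,\qquad
\|y-v\|\le1+\|v-p\|\le1+\sqrt{1+2R}.
$$

This proves both claims for $R\le\rho$. For $R>\rho$, divide the objective gap by $f(v)\ge\frac12R^2$ and the distance by $R$, and use $1/R<1/\rho$. ∎

**Proof of Proposition 2, part (a).** Taking $x=q$ in (2) gives $\|p-q\|\le\|z-q\|<r$. By (1), for every $i$,

$$
|p_i-q_i|<\tfrac12\qquad\text{and}\qquad|z_i-q_i|<\tfrac12.
$$

The first inequality makes $q$ a corner, and the second makes it the preferred one. Since $q\in K$, Lemma 1 gives $y=q$. By (1), these targets include the cube $q+[0,r)^n$, which has positive measure.

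If $q$ is slack, its finitely many strict inequalities persist on $q+[0,\varepsilon)^n$ for some $\varepsilon\in(0,1)$. On this cube, $P(z)=z$ and $\lfloor z\rfloor=q$. ∎

**Proof of Proposition 2, part (b).** The action $(1,1)$ is active. If $\lfloor p\rfloor=(1,1)$, then $p_1+p_2\le2$ forces $p=(1,1)$. Taking $x=(2,0)$ and $x=(0,2)$ in (2) gives $w_1(z_1-1)=w_2(z_2-1)$. The preimage of $(1,1)$ therefore lies on a line and has measure zero. ∎

**Proof of Proposition 3.** Whenever $z_i\ne p_i$, we have $z_i\ge p_i+\frac12$ and hence $u_i=\lfloor p_i\rfloor+1>p_i$. There is at least one such $i$, so $\langle z-p,u-p\rangle>0$. Thus $u\notin K$ by (2), and Lemma 1 gives $y\in\mathcal F$. ∎

## Appendix B. Proofs of the Complements

**Proof of Proposition 4.** Stationarity of the Lagrangian $f(x)+\lambda^\top(Mx-c)$ at $p$ gives $[M^\top\lambda]_i=w_i(z_i-p_i)$. Subtract this from $f(\lfloor p\rfloor)-f(\lfloor p\rfloor+e_i)=w_i\left(z_i-\lfloor p_i\rfloor-\frac12\right)$. ∎

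**Proof of Proposition 5.** For a large integer $m$, take $w_2=t/m^2$, $w_1=1-w_2$, and

$$
K=\{x\ge0:\ m^3x_1+x_2\le m^3\}.
$$

Define

$$
p=(1-m^{-2},\,m),\qquad d=\Bigl(1,\frac{w_1}{tm}\Bigr),\qquad z=p+\rho\,\frac{d}{\|d\|}.
$$

The resource constraint is tight at $p$, and every $x\in K$ satisfies

$$
\langle d,x-p\rangle=w_1m^{-3}(m^3x_1+x_2-m^3)\le0.
$$

So (2) holds, which shows that $P(z)=p$ and $R=\rho$. As $m\to\infty$, we have $\|d\|\to1$, $z_1\to1+\rho$, and $z_2-m\to0$.

The feasible actions are $(1,0)$ and the points $(0,j)$ with $j=0,\dots,m^3$. For large $m$, the unique best of the latter is $\lfloor p\rfloor=(0,m)$. Incrementing its first coordinate is infeasible, and incrementing its second increases $f$. Hence $y=(0,m)$ in either order. Moreover,

$$
2f(y)\to(1+\rho)^2,\qquad 2f((1,0))\to\rho^2+t<(1+\rho)^2.
$$

Thus $v=(1,0)$ for large $m$, which gives the first limit. The second follows from $\|y-v\|^2=w_1+t\to1+t$. ∎
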